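\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\mbox{}\hfill$\Box$\par\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}
\title{Cache oblivious 3D convex hulls on the multicore model:\\ optimal speed-up and entropy bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give two randomized cache oblivious algorithms for the convex hull of $n$ points in general position in $\mathbb R^3$. They run on a known number $p$ of processors with private caches of size $M$ and block size $B$, where $n\ge Mp$ and $M\ge B^{1+\epsilon}$ for a fixed $\epsilon>0$. The first takes $O(\frac np\log n)$ time and incurs $O(\frac nB\log_M n)$ cache misses with high probability. This removes the additive $\log n\log\log n$ term from the bound of Sharma and Sen and weakens their tall-cache assumption.

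The second algorithm goes below the sorting bound. Let $\HH$ be the structural entropy of the input, which is at most $\log h+1$ if the hull has $h$ vertices. The algorithm incurs $O(\frac nB(1+\HH/\log M))$ expected misses and takes $O((\frac np+\log^{O(1)}n)(1+\HH))$ expected time. We prove that on every point set, presented in random order, this number of misses is optimal among algorithms that use a fixed set of algebraic predicates and certify the interior points. The time is optimal in the same sense when $n/p$ exceeds a fixed power of $\log n$.
\end{abstract}

\section{Introduction}

The private-cache multicore model has $p$ processors that communicate through an unbounded shared memory. Each processor has a cache of $M\ge2$ words with optimal replacement, and data moves in blocks of $B$ words. The input is a contiguous array and the rest of the memory is initially zero. An algorithm is judged by two quantities.
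\begin{enumerate}
\item \textbf{Time.} All processors run at the same speed. An instruction, including an arithmetic operation or a random draw, takes one step. Steps spent waiting are counted.
\item \textbf{Misses.} This is the total number of blocks loaded by all processors. A write invalidates the copies of its block in other caches. The resulting reloads, called \emph{block misses}, are included.
\end{enumerate}
Our algorithms are \emph{cache oblivious} in the sense of \cite{SS}: they know $p$ but neither $M$ nor $B$. They use concurrent reads, but two processors never write to a block at the same time. Their output is always correct. Throughout, $\epsilon>0$ is a fixed known constant,
\[ n\ge Mp,\qquad M\ge B^{1+\epsilon}, \]
and no four input points are coplanar.

\subsection{Previous Related Work}

Reif and Sen \cite{RS92} construct 3D hulls in $O(\log n)$ time on an $n$-processor CREW PRAM, and Goodrich \cite{G97} gave a BSP algorithm. Neither model has blocks. Kumar and Ramos \cite{KR} gave an optimal sequential cache oblivious algorithm, which Chan and Chen \cite{CC} simplified.

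On the multicore model, Sharma and Sen \cite{SS} obtain expected time $O(\frac np\log n+\log n\log\log n)$ with $O(\frac nB\log_Mn)$ expected misses. They assume $M\ge B^{2+2/31}$ for sorting and $M\ge B^{2+2/7}$ for hulls. They trace the second term to the division of the input into buckets, and leave its removal open. The same term is the span of the fork-join algorithms of Cole and Ramachandran \cite{CR} for sorting and of Browne et al.\ \cite{BCTZ} for planar hulls. Blelloch et al.\ \cite{BFGS} sort in logarithmic span without a cache bound. The parallel external memory sorting algorithms of \cite{AGNS,SPS} are cache aware.

A separate line of work improves on $n\log n$ for easy inputs. Sequential time $O(n\log h)$ suffices for a hull with $h$ vertices \cite{CS,Chan}, and this work bound is attainable on the PRAM \cite{AGR}. Afshani, Barbay and Chan \cite{ABC} replaced $\log h$ by the structural entropy $\HH$. They proved the resulting time optimal for every point set in multilinear decision trees, when the input order is ignored. The output-sensitive cache oblivious results that we know of are planar \cite{AF,ABS}. Afshani, Brodal and Sitchinava \cite{ABS} show that in the plane randomization is needed, and suffices, to be optimal in both time and misses as functions of $n$ and $h$.

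The table writes $\mathrm{sort}$ for $\frac nB\log_Mn$ and omits constant factors.
\begin{center}\small
\begin{tabular}{|l|c|c|c|l|}\hline
Model & Time for 3D hull & Misses & Cache condition & Source\\ \hline
PRAM & $\frac np\log n$ & -- & -- & \cite{RS92}\\
Sequential & $n(1+\HH)$ & -- & -- & \cite{ABC}\\
Sequential & $n\log n$ & sort & tall cache & \cite{KR,CC}\\
Multicore & $\frac np\log n+\log n\log\log n$ & sort & $M\ge B^{2+2/7}$ & \cite{SS}\\ \hline
Multicore & $\frac np\log n$ & sort & $M\ge B^{1+\epsilon}$ & Theorem \ref{hull}\\
Multicore & $(\frac np+\log^{O(1)}n)(1+\HH)$ & $\frac nB(1+\frac{\HH}{\log M})$ & $M\ge B^{1+\epsilon}$ & Theorem \ref{adaptive}\\ \hline
\end{tabular}
\end{center}

\subsection{Our Work}

Call a partition of the input $S$ \emph{respectful} if each part lies in a closed tetrahedron contained in $\conv S$. Write $S(q)$ for the part containing $q$. The \emph{structural entropy} is
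\[ \HH=\min\ \frac1n\sum_{q\in S}\log\frac n{|S(q)|}, \]
where the minimum is over respectful partitions. This is the measure of \cite{ABC}, stated for the whole hull instead of the upper hull. The hull can be cut into at most $2h$ tetrahedra, so $\HH\le\log h+1$. The entropy can be much smaller than this. For example, it is $O(1)$ if all but $n/\log n$ points lie in one tetrahedron inside the hull.

Both algorithms output a \emph{certificate}. It lists the facets as triples of input positions. For each point that is not a hull vertex, it also names four other input points, its \emph{witnesses}, whose tetrahedron contains it. The witness relation must be acyclic. We prove three results.
\begin{enumerate}
\item The hull can be built in $O(\frac np\log n)$ time with $O(\frac nB\log_Mn)$ misses, with high probability, for every $p\le n/M$ (Theorem \ref{hull}). The same holds for sorting. This answers the question left in \cite{SS}.
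\item The expected number of misses can be reduced to $O(\frac nB(1+\HH/\log M))$. When $n/p$ is at least a fixed power of $\log n$, the expected time is then $O(\frac np(1+\HH))$ (Theorem \ref{adaptive}). As far as we know, this is new even for $p=1$.
\item The two bounds in item 2 are lower bounds, for every point set in random order, on algorithms that output a certificate and use a fixed set of algebraic predicates (Theorem \ref{lower}). Our algorithms belong to this class.
\end{enumerate}

For the first result we divide the input into buckets on a butterfly of degree $(n/p)^{\Theta(1)}$, with no barrier between its levels. The routing follows Valiant and Brebner \cite{VB} and Reif and Valiant \cite{RV}; see also \cite{RS94}. What we add is an implementation in blocks that is cache oblivious for all values of $n/p$. Like Chan and Chen \cite{CC}, we avoid pruning the subproblems, by making them very small. The extra subproblems are run in successive batches, which preserves exponential tail bounds.

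The second result discards interior points in stages, as in \cite{ABC}. Trying the parameters $2^{2^j}$ in turn, as is done there and in \cite{Chan}, can waste $\log\log M$ scans. We instead find a suitable parameter in a constant number of scans, using two random probe points and an argument from Clarkson's linear programming algorithm \cite{Cl}.

Our time bounds are for $p$ known processors. We make no claim about span in the fork-join model.

\section{Some basic algorithms}

Logarithms are binary, and constants may depend on $\epsilon$. Fix an integer $c\ge\max\{3,1+1/\epsilon\}$ and put $\beta=1/(8c)$. Then $B\le M^{1-1/c}$, so
\begin{equation}\label{tall}
B\log M=O(M),\qquad x^{1/c}=O(x/B)\ \text{ whenever } x=\Omega(M).
\end{equation}
We may assume that $M/B$ exceeds any fixed constant. Otherwise $M=O(1)$, and our miss bounds follow by counting instructions. Problems below a constant size are solved by brute force.

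\medskip\noindent\textbf{Jobs.} Fix a power of two $K\ge\max\{M,2^c\}$, the \emph{load}. At the top level it will be $\Theta(n/p)$. A \emph{job of size $N$}, where $N\ge2$ is a power of two, works on arrays of $O(N)$ constant-size records, padded with dummies if necessary. It is run by a team of $P=\max\{1,N/K\}$ processors, and we write $k=N/P$. Each array is cut into $P$ equal consecutive runs, one per processor.

When $P=1$, our procedures use $O(N)$ words of stack. So there is a constant $\alpha>0$ such that a job with $N<\alpha M$ fits in half a cache. We call such a job \emph{tiny} and charge its misses to its caller. Miss bounds below refer to jobs that are not tiny, for which $k=\Omega(M)$.

\medskip\noindent\textbf{Communication.} Each processor writes only to its own part of the memory. It \emph{publishes} an array by writing it between two unused gaps of $K\ge B$ words, and then storing its address in a flag that is isolated in the same way. Published data is never changed. A reader spins on the flag, which costs $O(1)$ misses. These are the only block misses.

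Flags are indexed by processor and by communication step. When subteams rejoin, they use flags reserved before the split and continue from their largest step number. The final output can be made contiguous by writing it in runs of $k$ records, first the even runs and then the odd ones.

\subsection{Scans}

\begin{lem}\label{scan}
Each of the following \emph{scans} takes $O(k+\log N)$ time and $O(N/B+P\log N)$ misses, if its input and output have $O(N)$ records: a barrier; a segmented prefix computation; rebalancing published runs of unequal lengths; replacing each record by a prescribed number, possibly zero, of numbered copies.
\end{lem}
\begin{proof}
For prefixes and barriers, each processor summarizes its run, the summaries are combined by $\log P$ doubling steps, and each processor updates its run.

To rebalance, compute the offset of each run and a pointer to the next nonempty run. Each processor finds the start of its new run by binary search and copies from there. The old and new boundaries cut the array into at most $2P$ contiguous pieces.

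To make copies, first delete the records with count zero and rebalance. Take prefix sums of the counts. Each processor then finds the source of its first output by binary search and reads $O(k)$ consecutive records.
\end{proof}

\subsection{Distribution on one processor}

The next procedure is a sequential form of the two-step bucketing in \cite{SS}. A \emph{test} is a predicate on records with a constant-size description and constant evaluation time.

\begin{lem}\label{seq}
Let $D$ be a power of two and $X\ge2^{cD}$. Given a complete binary tree of tests of height $D$, one processor can group at most $X$ records by the leaf they reach in $O(XD)$ time and $O(X)$ space. If $X=\Omega(M)$, it incurs $O(\frac XB(1+D/\log M))$ misses.
\end{lem}
\begin{proof}
A call of height $1$ makes two passes over its records. A call of height $e>1$ cuts them into chunks of $2^{ce}$, the last possibly shorter. It groups each chunk recursively by the top $e/2$ levels, and then groups each of the resulting $2^{e/2}$ groups by the subtree below it. Finally it totals the group sizes for each leaf and, in one pass over the chunks, copies every group to its place.

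The calls of height $e$ receive at most $X_e=XD/e$ records in total. Let $a_e$ be their number, and $b_e$ the number of their chunks, counting at least one per call. We claim that $a_e\le X_e2^{-ce}$, which implies $b_e\le2X_e2^{-ce}$. This holds for $e=D$, and inductively
\[ a_{e/2}\le(1+2^{e/2})b_e\le X_{e/2}\,2^{1+e/2-ce}\le X_{e/2}\,2^{-ce/2}. \]
Apart from recursion, height $e$ takes $O(X_e+2^eb_e)=O(X_e)$ time and $O(X_e/B+2^eb_e)$ misses. The times sum to $O(XD)$. The space is $O(X+\sum_e2^{ce})=O(X)$.

Let $e^*$ be the largest power of two with $2^{ce^*}\le\alpha'M$, for a small constant $\alpha'$. Then $e^*=\Theta(\log M)$. For $e>e^*$, (\ref{tall}) gives $2^eb_e=O(X_e/B)$. In a call of height $e\le e^*$, the cache holds the workspace of one chunk, all the tests, and one output block per leaf, since $2^eB\le\alpha'^{1/c}M$. Such a call on $X'$ records incurs $O(X'/B+2^e)$ misses, recursion included.

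If $D\le e^*$, this is $O(X/B)$ by (\ref{tall}). Otherwise $2^{e^*}a_{e^*}=O(2^{2e^*}b_{2e^*})=O(X_{2e^*}/B)$, and the total is $O(\sum_{e\ge e^*}X_e/B)=O(XD/(Be^*))$.
\end{proof}

\subsection{Sampling}

\begin{lem}\label{sample}
Let $z\le2N^\beta$ be a power of two. Draw $z^2$ of $N$ totally ordered records independently and uniformly, and take the draws of ranks $z,2z,\dots,(z-1)z$ as splitters. With probability at least $1-Ne^{-z/4}$, each of the $z$ resulting intervals has at most $2N/z$ records. If two draws can be compared in constant time, the splitters are found within the bounds of Lemma \ref{scan}.
\end{lem}
\begin{proof}
A longer interval contains $2N/z$ consecutive records that received at most $z$ draws, against a mean of $2z$. Apply the Chernoff bound and sum over the starting positions. To find the splitters, compare all pairs of draws, sum the rows to get ranks, and match ranks against positions. Besides scans this takes $O(z^4)$ independent operations. Each can afford $O(1)$ misses, since $z^4=O(N/B)$ by (\ref{tall}).
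\end{proof}

\section{Randomized Divide and Conquer}

We track time and misses with one number. The \emph{cost} of a job is the least $Z$ such that its time is at most $kZ$ and, unless it is tiny, its misses from a cold start are at most $NZ/(B\log M)$. Cost is subadditive over consecutive steps. By (\ref{tall}), a scan costs $O(\log N)$.

A procedure is \emph{efficient} if there are constants $\lambda>0$ and $A\ge1$ such that
\[ \E\,2^{\lambda Z}\le N^A \]
for all inputs and all permitted $M,B,K$. By the inequalities of Jensen and Markov, we then have $Z=O(\log N)$ in expectation and with probability $1-N^{-a}$ for any fixed $a$. A team may run a procedure on a constant factor more records by raising the load by that factor.

For an input of $n$ records, take the least powers of two $N\ge n$ and $K\ge\max\{N/p,2^c\}$. \emph{An efficient procedure then takes $O(\frac np\log n)$ time and $O(\frac nB\log_Mn)$ misses, in expectation and with high probability.}

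\begin{lem}\label{repeat}
A fixed number of efficient procedures run in sequence is efficient. If an efficient procedure reports failure with probability at most $1/N$, then repeating it until it succeeds is efficient.
\end{lem}
\begin{proof}
For the first claim, take the smallest $\lambda$ and condition on the earlier steps. For the second, let $\lambda'=\lambda/(4A)$. Jensen's inequality gives $\E\,2^{2\lambda'Z}\le N^{1/2}$. By Cauchy--Schwarz, $\E[2^{\lambda'Z}\mathbf 1_{\rm fail}]\le N^{-1/4}\le1/2$. Sum the geometric series over the number of failures.
\end{proof}

\begin{lem}\label{dc}
Let $\rho$ be a fixed positive integer. Suppose that a job of size $N$ holds independent subproblems, stored consecutively, with sizes $1\le n_i\le N$ and $\sum n_i\le\rho N$.
\begin{enumerate}
\item[(a)] Applying an efficient procedure to all the subproblems is efficient.
\item[(b)] Suppose that an efficient procedure reduces a problem to such subproblems of the same kind with $n_i\le\frac12N^{1/(8\rho)}$, and another combines their solutions. Then the recursive algorithm is efficient.
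\end{enumerate}
\end{lem}
\begin{proof}
Let $N_i\le2n_i$ be the least power of two that is at least $\max\{2,n_i\}$. Using scans, reserve $2N_i$ consecutive positions for subproblem $i$, and move it to a subinterval of length $N_i$ that starts at a multiple of $N_i$. Cut the positions into $4\rho$ \emph{batches} of length $N$, and each batch into $P$ runs of length $k$. By alignment, a subproblem lies in one batch, and it either consists of whole runs or lies inside one run.

The batches are executed one after another, separated by barriers. A subproblem made of whole runs is solved by their processors, so the load stays $K$. Subproblems inside one run are solved in turn by its processor.

Let $Z_i$ be the cost of subproblem $i$. A batch takes time at most $k\max Z_i$, and its jobs that are not tiny incur at most $N\max Z_i/(B\log M)$ misses. A processor executes its tiny jobs in the same stack space, streaming their inputs and outputs. This space is loaded once per batch and once after each job that is not tiny. So, if the parent is not tiny, tiny jobs add $O(k/B)$ misses per processor and batch. Hence the total cost is at most
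\[ O(\log N)+\sum_{\text{batches }b}\ \max_{i\in b}Z_i . \]
Given their inputs, different jobs are independent, and $2^{\lambda\max Z_i}\le\sum_i2^{\lambda Z_i}$. This proves (a).

For (b), fix $\lambda$ small enough for the nonrecursive steps. Let $F(N)$ be the supremum of $\E\,2^{\lambda Z}$ over jobs of size at most $N$. For a constant $A_0$,
\[ F(N)\le N^{A_0}\bigl(N\,F(N^{1/(8\rho)})\bigr)^{4\rho}. \]
Induction gives $F(N)\le N^A$ for any $A\ge2(A_0+4\rho)$ that covers the base cases.
\end{proof}

\section{Dividing input into buckets}

A list of tests is \emph{monotone} if the tests passed by any record form a prefix of the list. The length of this prefix is the \emph{class} of the record. We do not assume that two records can be compared with each other.

\begin{thm}\label{bucket}
Given $N$ records and a monotone list of at most $N^\beta$ tests, there is a procedure of worst-case cost $O(\log N)$ that either labels the records with their classes and arranges them in class order, or reports failure. It fails with probability at most $N^{-1}2^{-k^{\beta/2}}$. Repeating it until it succeeds is therefore efficient.
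\end{thm}

\subsection{Basic structure of algorithm}

Let $z$ be the power of two in $(N^\beta,2N^\beta]$.

Suppose first that $P<2z$, so $k\ge N^{1-\beta}/4$. Each processor groups its run by Lemma \ref{seq}. The search tree is padded to a height $D\le2\log z$ that is a power of two, so $2^{cD}=O(N^{1/4})$ is below $k$. Each processor then reads all $Pz$ group sizes and copies its output run from at most $Pz$ pieces. Since $Pz\le2z^2\le k^{1/c}$, the cost is $O(\log N)$ by (\ref{tall}). This case never fails.

Now let $P=2^d\ge2z$, so $k=K$. Order the records by the pair (class, input position).
\begin{enumerate}
\item Choose splitters by Lemma \ref{sample}, first finding the classes of the draws by brute force. A record can be compared with a splitter of known class using two of the given tests and the two positions. So each splitter is itself a test. Merge the splitters with the given tests by brute force, and pad the list to length $2z-1$. The new list defines $2z$ \emph{buckets}, each within one class.
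\item Route each record to an independent, uniformly random processor.
\item Route each record by replacing the first $\log(2z)$ bits of its processor number with its bucket number. These bits are found in order by binary search in the new list.
\item Rebalance the runs. They are now in bucket order, and the class of a run can be read from the list.
\end{enumerate}

Steps 2 and 3 use the same method. Let $d'$ be the number of bits to replace, and let $D$ be the largest power of two with $2^{cD}\le K$. Put $L=\lceil d'/D\rceil$ and $b_i=\min\{iD,d'\}$. Since $D=\Theta(\log K)$, we have $(L+1)\log K=O(\log N)$. A record going from processor $x$ to processor $y$ is, at level $i$, at the processor whose first $b_i$ bits are those of $y$ and whose other bits are those of $x$.

Processor $u$ executes tasks $(0,u),\dots,(L,u)$ in order. If $i>0$, task $(i,u)$ waits for the at most $2^D$ tasks $(i-1,u')$ such that $u'$ agrees with $u$ outside bits $b_{i-1}+1,\dots,b_i$. It copies one group of records from each. It then groups its records by their next $D$ bits using Lemma \ref{seq}, with dummy tests beyond bit $d'$, and publishes the groups.

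Each routing starts at a barrier and has a deadline of $CK\log N$ steps, for a large constant $C$. A processor that reaches the deadline stops, and failure is reported at the next barrier.

\subsection{Detailed analysis}

Let $X_{i,u}$ be the number of records in task $(i,u)$. Apply Lemma \ref{seq} with $X=X_{i,u}+K$. Apart from waiting, the task takes $O((X_{i,u}+K)\log K)$ time. It incurs $O(\frac{X_{i,u}+K}B\log_MK)$ misses, which absorbs the $O(2^D)=O(K/B)$ misses for flags, tests and group boundaries. Since $\sum_uX_{i,u}=N$, a routing always incurs $O(\frac NB\log_MN)$ misses. With the deadline, this proves the cost bound.

It remains to bound the failure probability. Fix splitters for which every bucket has at most $2N/z$ records. A \emph{chain} is a sequence of tasks $(0,u_0),\dots,(L,u_L)$ in which each waits for its predecessor. There are at most $N^2$ chains. Let $J=\sum_iX_{i,u_i}$ be the weight of a chain. Without the deadline, the routing would finish in time
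\begin{equation}\label{chain}
O\bigl((K(L+1)+\max J)\log K\bigr).
\end{equation}

Fix a chain and $i\le j$. For a record to meet the chain at both levels, the last $d-b_i$ bits of $x$ and the first $b_j$ bits of $y$ must have prescribed values. In Step 2, $K2^{b_i}$ records have a suitable $x$, and each has a suitable $y$ with probability $2^{-b_j}$. In Step 3, at most $4N2^{-b_j}$ records have a suitable bucket, and each has a suitable $x$ with probability $2^{b_i-d}$. In both steps the expected number of such records is at most $4K2^{b_i-b_j}\le4K2^{-(j-i)}$.

Let $J_q$ be the number of levels at which record $q$ meets the chain, so $J=\sum_qJ_q$. Within either routing the $J_q$ are independent. Summing over the first and last meeting gives
\[ \sum_q\E\bigl[2^{J_q/2}-1\bigr]\le\sum_{0\le i\le j\le L}4K\,2^{-(j-i)}\,2^{(j-i+1)/2}\le20K(L+1). \]
Hence $\E\,2^{J/2}\le e^{20K(L+1)}\le2^{29K(L+1)}$. By Markov's inequality and a union bound,
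\[ \Pr[\max J>60K(L+1)+8\log N]\le N^{-2}2^{-K}. \]
Outside this event, (\ref{chain}) is $O(K\log N)$ and the deadline is met. The total failure probability is at most $Ne^{-z/4}+2N^{-2}2^{-K}$, which is below $N^{-1}2^{-K^{\beta/2}}$ for large $N$. This proves Theorem \ref{bucket}.\hfill$\Box$

\subsection{Sorting and multi-search}

\begin{cor}\label{sort}
There is an efficient comparison sorting procedure.
\end{cor}
\begin{proof}
We use sample sort \cite{Rei}, breaking ties by position. Take the power of two $z\in(N^\beta/2,N^\beta]$, choose splitters by Lemma \ref{sample}, and apply Theorem \ref{bucket}. Repeat if a piece has more than $2N/z$ keys. This is efficient, and the pieces, rounded up to powers of two, have size at most $N^{1-\beta/2}$. By Lemma \ref{dc}(a), a constant number of such rounds efficiently produces pieces of size at most $\frac12N^{1/8}$. Apply Lemma \ref{dc}(b) with $\rho=1$.
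\end{proof}

With a constant number of sorts and scans, each record can fetch a record or a list by key, and we can form all tuples of a fixed length within groups. Such steps are efficient as long as the arrays have $O(N)$ records. We use them freely, and ``brute force'' is implemented this way from now on.

The next lemma is the method of Dobkin and Lipton \cite{DL}.

\begin{lem}\label{locate}
Given any $g$ planes, $\mathbb R^3$ can be partitioned into $O(g^7)$ \emph{regions}, each having a constant sign $(+,0,-)$ with respect to every plane. The region of a point is determined by its classes in three successive monotone lists of $O(g^7)$ tests. The lists, and a representative point of each region, are built by $O(1)$ sorts and scans on $O(g^8)$ records.
\end{lem}
\begin{proof}
Let $F_3$ be the affine functions defining the planes. A function in $F_t$ that depends on $x_t$ has a \emph{root} $x_t=\xi(x_1,\dots,x_{t-1})$. Let $F_{t-1}$ consist of the other functions of $F_t$ and the pairwise differences of the roots. Then $|F_2|\le g^2$ and $|F_1|\le g^4$.

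Over a region of $\mathbb R^{t-1}$ on which $F_{t-1}$ has constant signs, the roots of $F_t$ have a fixed order and fixed ties. We find this order by sorting at the representative. The roots and the open gaps they leave are the regions of $\mathbb R^t$, and representatives are chosen above the old one. List these regions by the region below them, and then by height. A point that knows its region in $\mathbb R^{t-1}$ can test in constant time whether it lies in or after a given entry. These tests form the $t$-th list.
\end{proof}

\section{Convex Hull construction}

\begin{thm}\label{hull}
Let $n\ge Mp$ and $M\ge B^{1+\epsilon}$. The convex hull of $n$ points in $\mathbb R^3$, no four coplanar, can be computed with a certificate by a cache oblivious algorithm in $O(\frac np\log n)$ time with $O(\frac nB\log_Mn)$ misses. The bounds hold in expectation and with probability $1-n^{-a}$, for any fixed $a$.
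\end{thm}

We solve the following dual problem. We are given a set $H$ of half-spaces $\{x:a\cdot x\le1\}$, no four of whose boundary planes have a common point. Four of them, forming $H_0$, have a bounded intersection. We are also given some rays from the origin, with at most $N$ objects in all. Let $I(H)$ denote the intersection. We must output its vertices and, for each ray, a half-space through whose boundary the ray leaves $I(H)$.

We reduce this problem to subproblems of size $N^{2\eta}$ and total size $\rho N$. The essential point is that $\rho$ does not depend on $\eta$.

\subsection{Intersection of half-spaces}

For $H_0\subseteq R\subseteq H$, triangulate each facet of $I(R)$ from its lexicographically least vertex, its \emph{apex}. Join the triangles to the origin. The resulting closed tetrahedra are the \emph{cells} of $R$, and there are at most $4|R|$ of them. The \emph{list} $H_\Delta$ of a cell consists of the half-spaces of $H$ that do not contain $\Delta$ in their interior. Equivalently, $a\cdot v\ge1$ for some corner $v$.

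A cell is defined by the at most six planes through its corners, so only $O(N^6)$ cells can ever occur. Such a cell occurs for $R$ exactly when $R$ contains its defining half-spaces and none that strictly cuts off a corner. Indeed, the apex is recognized from its two edges on the facet, and the opposite side is an edge because its ends share two planes.

We need the bound of Clarkson and Shor \cite{CS}. Suppose $R$ contains $H_0$ and every other half-space independently with probability $\pi\ge1/N$. Then
\begin{equation}\label{cs}
\E\sum_{\Delta\text{ a cell of }R}|H_\Delta|\le C_0N
\end{equation}
for an absolute integer constant $C_0\ge4$. To check this, let a cell have $b\le6$ defining half-spaces outside $H_0$ and $w$ cutting ones. Then $|H_\Delta|\le w+6$, and
\[ w\,\pi^b(1-\pi)^w\le\tfrac{64}\pi\,(\pi/2)^b(1-\pi/2)^w . \]
The right sides sum to $64/\pi$ times the expected number of cells at rate $\pi/2$, which gives $O(N)$.

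Put $\rho=35C_0+3$ and $\eta=1/(16\rho)$. Choose a constant $0<\delta\le\beta\eta/100$ such that $t=(1-\eta)/\delta$ is an integer. A random \emph{gradation} $H_0=R_0\subseteq R_1\subseteq\dots\subseteq R_t$ is drawn as follows. Each half-space outside $H_0$ picks a uniform number in $[0,1]$, and belongs to $R_i$, $i\ge1$, if that number is at most $N^{i\delta-1}$. The gradation is
\begin{itemize}
\item \emph{admissible} if $|R_i|\le4N^{i\delta}$ for all $i$, and $|R_j\cap H_\Delta|\le N^{(j-i+1)\delta}$ for all $i<j$ and all cells $\Delta$ of $R_i$;
\item \emph{$\gamma$-light} if the lists of the cells of $R_i$ have total length at most $\gamma2^{t-i}C_0N$ for all $i$, and each list at level $t$ has length at most $\gamma N^{3\eta/2}$.
\end{itemize}

\begin{lem}\label{good}
A random gradation is admissible and $8$-light with probability at least $1/2$.
\end{lem}
\begin{proof}
By (\ref{cs}) and Markov's inequality, the conditions on total length fail with probability at most $\sum_i2^{i-t}/8\le1/4$. The bounds on $|R_i|$ fail with probability $o(1)$ by Chernoff bounds, and they imply the other admissibility conditions for $i=0$.

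For $1\le i<j$, condition on $R_j$. Then $R_i$ samples it at rate $N^{-(j-i)\delta}$. A possible cell that violates the bound for $(i,j)$ therefore occurs with probability $e^{-\Omega(N^\delta)}$. Likewise, a cell with too long a list occurs at level $t$ with probability $e^{-\Omega(N^{\eta/2})}$. Sum over the $O(N^6)$ possible cells.
\end{proof}

\begin{lem}\label{lists}
Fix a constant $C$. Let $R_t\subseteq G\subseteq H$, and consider a job of size $N'\ge|G|$ with $N/\log N\le N'\le N$. An efficient procedure computes the cells of every $R_i$ and their lists $G\cap H_\Delta$, or gives up. It does not give up if the gradation is admissible and these lists have total length at most $CN'$ at every level. If $N'=N$, it also finds for each ray a cell of $R_t$ containing the part of the ray in $I(R_t)$.
\end{lem}
\begin{proof}
Level $0$ has four cells and is handled by scans. Every array length is computed before the array is created, and we give up if any size bound used below is violated. We pass from level $i$ to level $i+1$ as follows.
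\begin{enumerate}
\item \emph{Vertices.} For each cell $\Delta$ of $R_i$, try all triples from $R_{i+1}\cap H_\Delta$, a set of size at most $N^{2\delta}$. Keep a triple if its planes meet in a single point that lies in $\Delta$ and satisfies the whole set. The other half-spaces contain $\Delta$ in their interior, so these points are exactly the vertices of $I(R_{i+1})$ in $\Delta$. This uses $O(N^{1-\eta+8\delta})=o(N')$ records. Assign each vertex to one cell containing it.

\item \emph{Conflicts.} If $v$ is assigned to $\Delta$ and $a\cdot v\ge1$, then half-space $a$ is in $H_\Delta$. The vertices assigned to $\Delta$ define $g\le N^{6\delta}$ planes $\{a:a\cdot v=1\}$. Build their regions by Lemma \ref{locate}, and list for each region the vertices with $a\cdot v\ge1$.

Cut $G\cap H_\Delta$ into chunks of size $s$, the least power of two that is at least $N^{\eta/2}$. Pad the last chunk, and give each chunk a copy of the three lists of tests. These have length $O(N^{42\delta})\le s^\beta$. The chunks of all cells have total size $O(N'+N^{1-\eta}s)=O(N')$. So Theorem \ref{bucket} and Lemma \ref{dc}(a) locate all their members efficiently.

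Each member now fetches the vertex list of its region. This yields all pairs $(a,v)$ with $a\in G$ and $a\cdot v\ge1$. Every vertex is a corner of a new cell, so there are at most $3CN'$ pairs.

\item \emph{Cells.} Two vertices form an edge exactly when they share two planes, so a sort finds the edges. Group them by facet and find each apex. Each edge of a facet that avoids the apex gives one cell.

\item \emph{Lists.} Each new cell fetches the conflicts of its three corners other than the origin. A sort removes duplicates.

\item \emph{Rays.} A ray with direction $w$ in the old cell $\Delta$ leaves $I(R_{i+1})$ at a point of $\Delta$. It therefore leaves through a member of $R_{i+1}\cap H_\Delta$ that maximizes $a\cdot w$. The signs of the at most $N^{4\delta}$ functions $(a-a')\cdot w$ determine such a member, and we find it as in Step 2. Within each facet, sort the exit points and the vertices by angle around the apex. This gives the new cell.
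\end{enumerate}
Since $t$ is constant, the whole procedure is efficient.
\end{proof}

\subsection{Sampling and polling}

Lemma \ref{repeat} needs a smaller failure probability than Lemma \ref{good} provides. We obtain it by the polling method of Reif and Sen \cite{RS92}.

\begin{lem}\label{poll}
An efficient procedure finds a $35$-light gradation, together with the output of Lemma \ref{lists} for $G=H$.
\end{lem}
\begin{proof}
Draw $2\log N$ independent gradations. For each, also draw a set $U\subseteq H$ at rate $1/\log N$, and put $G=R_t\cup U$.

To form these sets, each half-space records in bit masks which sets $R_t$ and $U$ it belongs to. The masks occupy $O(1)$ words and are drawn in $O(\log N)$ time. We make one copy of the half-space for each $G$ containing it. Each copy decodes its index in $O(\log N)$ time and, if it is in $R_t$, draws its level from the conditional distribution. A sort separates the sets. We report failure if there would be more than $4N$ copies, or if some $G$ has more than $2N/\log N$ members. This has probability $O(N^{-2})$.

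Pad each $G$ to $2N/\log N$ records and run Lemma \ref{lists} on all of them, using Lemma \ref{dc}(a). Estimate $|H_\Delta|$ by $\hat n_\Delta=|U\cap H_\Delta|\log N$. By Chernoff bounds, with probability $1-O(N^{-2})$, all possible cells and all the sets $U$ satisfy
\[ \hat n_\Delta\le2|H_\Delta|+O(\log^2N),\qquad|H_\Delta|\le2\hat n_\Delta+O(\log^2N). \]
Assume that this holds. For an admissible gradation, the additive errors sum to $o(N)$.

Accept a gradation if its run finishes, it is admissible, and its estimates satisfy the conditions for being $17$-light. All of this can be checked from the computed lists. An accepted gradation is $35$-light. Conversely, take an admissible $8$-light gradation. Its estimates pass, and at every level
\[ \sum_\Delta|G\cap H_\Delta|=O(N/\log N)+O(N^{1-\eta+\delta}). \]
So, for a large enough constant $C$, its run finishes and it is accepted. By Lemma \ref{good}, such a gradation is present with probability at least $1-N^{-2}$.

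Run Lemma \ref{lists} with $G=H$ on the first accepted gradation, and check that it is $35$-light. The attempt fails with probability $O(N^{-2})$, so Lemma \ref{repeat} applies.
\end{proof}

\subsection{Proof of Theorem \ref{hull}}

Apply Lemma \ref{poll}. For each cell $\Delta$ of $R_t$, form the subproblem with half-spaces $H_\Delta\cup H_0$ and the rays of $\Delta$. If it has more rays than half-spaces, cut the rays into groups of $|H_\Delta\cup H_0|$ and give each group its own copy of the half-spaces. The total size is at most $\sum_\Delta(|H_\Delta|+4)+2N\le\rho N$. Each subproblem has size $O(N^{3\eta/2})$, which is at most $\frac12N^{2\eta}=\frac12N^{1/(8\rho)}$ for large $N$.

The polytopes $I(H)$ and $I(H_\Delta\cup H_0)$ coincide in a neighborhood of $\Delta$. So they have the same vertices in $\Delta$, and each ray of $\Delta$ leaves both at the same point. To combine the solutions, keep the vertices of each subproblem that lie in its cell, and remove duplicates. By Lemma \ref{dc}(b), the dual problem has an efficient algorithm.

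Given the points, move the origin to the centroid of four of them and map each point $a\ne0$ to $\{x:a\cdot x\le1\}$. Those four points give $H_0$. The vertices of $I(H)$ correspond to the facets of the hull.

For the witnesses, move the origin to the centroid of four hull vertices and run the algorithm again. This time the half-spaces are those of the hull facets, $H_0$ is a larger enclosing tetrahedron, and there is one ray through each point that is not a hull vertex. Perturb the offsets of the planes symbolically \cite{EM}, so that no four meet. By continuity, each answer is a valid exit facet for the unperturbed hull. Each point thus lies in the convex hull of its exit facet and the four chosen vertices. By Carath\'eodory's theorem, four of these at most seven vertices are witnesses.\hfill$\Box$

\medskip\noindent\textbf{Remark.} By lifting to the paraboloid, the same bounds hold for the Delaunay triangulation and Voronoi diagram of planar points with no three collinear and no four cocircular.

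\section{Adapting to the input}

\begin{thm}\label{adaptive}
There is a constant $c'=c'(\epsilon)$ with the following property. Let $n\ge Mp$ and $M\ge B^{1+\epsilon}$, and let $S$ be a set of $n$ points in $\mathbb R^3$, no four coplanar, with structural entropy $\HH$. A cache oblivious algorithm that does not know $\HH$ computes the hull and a certificate with
\[ \text{expected time }O\Bigl(\Bigl(\frac np+\log^{c'}n\Bigr)(1+\HH)\Bigr)\quad\text{and expected misses }O\Bigl(\frac nB\Bigl(1+\frac{\HH}{\log M}\Bigr)\Bigr). \]
In particular, if $p\le n/\log^{c'}n$, the bounds are $O(\frac np\log h)$ and $O(\frac nB(1+\log_Mh))$.
\end{thm}

By leaving processors idle, assume that $p$ is a power of two and $n/p\ge\log^{c'}n$. Put $n_0=n/\log^2n$. We use all $p$ processors on arrays of $m\ge n_0$ records, with load $k=\Theta(m/p)$.

This load may be below $M$. We therefore analyze a cache of size $M'=\min\{M,n_0/p\}$, which can only increase the misses. For large $c'$ we have $M'\ge M^{1-2/c'}\ge B^{1+\epsilon/2}$ and $\log M'=\Theta(\log M)$. So the earlier results apply with $\epsilon/2$ in place of $\epsilon$, and $c,\beta$ now refer to this value. We also take $c'$ large enough that $k/B\ge\log n$ and $k^{\beta/2}\ge2\log n$. A scan then takes $O(m/p)$ time and $O(m/B)$ misses.

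A \emph{small computation} is an efficient procedure on $O(n_0)$ records. It takes $O(n/(p\log n))$ expected time and $O(n/(B\log n))$ expected misses.

\begin{lem}\label{classify}
Take $2\le g\le n^{\beta/10}$ planes, and suppose that their regions from Lemma \ref{locate} have been built and given constant-size labels. Then $m\ge n_0$ points can obtain their labels in $O(\frac mp\log g)$ expected time with $O(\frac mB(1+\log_Mg))$ expected misses.
\end{lem}
\begin{proof}
Let $\ell=O(g^7)$ bound the lengths of the three lists. Let $s$ be the least power of two that is at least $\max\{k,\ell^{1/\beta}\}$, and note that $\ell^{1/\beta}=O(n^{0.7})$. Cut the points into chunks of size $s$.

If $s=k$, each processor applies Lemma \ref{seq} three times, with $D=O(\log g)$ and $2^{cD}\le\ell^{8c}\le k$. Otherwise $\log s=O(\log g)$, and each chunk is handled by $s/k$ processors using Theorem \ref{bucket} three times. An attempt takes $O(k\log g)$ time and $O(\frac sB\log_Mg)$ misses, and fails with probability at most $n^{-2}$. The largest number of attempts over all chunks thus has constant expectation.

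Each chunk is now ordered by region. Reading the labels costs it $O(\ell+s/k)=O(s/B)$ further misses.
\end{proof}

\subsection{Basic structure of algorithm}

We maintain a set $Y\subseteq S$ with $\conv Y=\conv S$, starting from $Y=S$. While $m=|Y|>n_0$ we execute a \emph{stage}. Once $m\le n_0$, we apply Theorem \ref{hull} to $Y$ as a small computation.

Let $r_j=2^{2^j}$, and let $J$ be the largest index with $r_J\le n^{\beta/300}$. A stage fixes a set $F$ of four points of $Y$ and draws $s_1,\dots,s_{r_J}$ independently and uniformly from $Y$. For $0\le j\le J$, the arrangement $\mathcal A_j$ consists of the planes spanned by triples from $F\cup\{s_1,\dots,s_{r_j}\}$ and the six planes of the bounding box of $Y$. It has $O(r_j^9)$ vertices.

For $q\in Y$, let $\sigma_j(q)$ be the closure of the face of $\mathcal A_j$ that contains $q$. This is a bounded polytope whose vertices are vertices of $\mathcal A_j$, and $\sigma_{j+1}(q)\subseteq\sigma_j(q)$. For a convex set $\Gamma$ define
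\[ \ell(q,\Gamma)=\min\{j:\sigma_j(q)\subseteq\Gamma\}, \]
with value $J+1$ if there is no such $j$. Enlarging $\Gamma$ cannot increase this value.

The stage also keeps a set $W\subseteq Y$. Initially $W$ contains $F$ and every other point independently with probability $n^{-1/2}$. To \emph{extend} $W$ by some facet planes of $\conv W$ is to add all points of $Y$ that lie strictly beyond at least one of them. The steps are as follows.
\begin{enumerate}
\item \textbf{(Probing)} Draw $q_1,q_2$ independently and uniformly from $Y$. For each probe $q$, do the following $17$ times. Compute $t=\ell(q,\conv W)$. If $t>0$, extend $W$ by one facet plane that has a vertex of $\sigma_{t-1}(q)$ strictly beyond it. Let $t(q)$ be the last value of $t$. Put $j=\min\{t(q_1),t(q_2)\}$.
\item If $j=J+1$, apply Theorem \ref{hull} to $Y$ and stop.
\item \textbf{(Covering)} Do the following four times. For each vertex of $\mathcal A_j$ outside $\conv W$, choose a facet plane that it lies strictly beyond, and extend $W$ by all these planes. Afterwards, for each vertex of $\mathcal A_j$ in $\conv W$, find four points of $W$ whose tetrahedron contains it. Let $V$ be the set of these $O(r_j^9)$ points.
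\item \textbf{(Filtering)} Delete every point of $Y\setminus V$ that lies in $\conv V$, recording four witnesses from $V$.
\end{enumerate}
If $|W|$ ever exceeds $n^{2/3}$, we apply Theorem \ref{hull} to $Y$ and stop. The witnesses of a deleted point survive its stage. Hence the hull is preserved and the certificate is acyclic.

\subsection{Detailed analysis}

\begin{lem}\label{stage}
Apart from $O(1)$ small computations, a stage takes $O(\frac mp\E\,2^j)$ expected time and $O(\frac mB(1+\E\,2^j/\log M))$ expected misses.
\end{lem}
\begin{proof}
Open half-spaces cut $O(n^3)$ different subsets from $Y$. So, with probability $1-1/n$, the initial $W$ has $O(\sqrt n)$ points and every open half-space missing it contains $O(\sqrt n\log n)$ points of $Y$. In that case $|W|=O(r_J^9\sqrt n\log n)\le n^{2/3}$ throughout. The other case contributes negligibly to the expectations.

The $r_J+2$ random reads cost $O(m/B)$ misses by (\ref{tall}). The hull of $W$ is a small computation. So is comparing all vertices of the arrangements with all their planes, with all facets of $\conv W$, and with all tetrahedra that join those facets to one hull vertex. These comparisons give the values $t$, the chosen planes and $V$.

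An extension in Step 1 is a scan. An extension in Step 3 is an application of Lemma \ref{classify} to $O(r_j^9)$ planes, followed by a scan.

Step 4 applies that lemma to the $O(r_j^{27})\le n^{\beta/10}$ planes spanned by $V$. A region lying on none of these planes is labeled with a tetrahedron spanned by $V$ that contains it, if there is one. The labels come from a small computation on the representatives. By general position, the points of $Y$ on these planes are exactly those of $V$.

In both applications $\log g=O(2^j)$. Finally, Step 2 is executed only if $2^j=\Theta(\log n)$.
\end{proof}

Fix a respectful partition attaining $\HH$. Let $\Delta(q)$ be the tetrahedron of the part $S(q)$, and put $a(q)=\log(n/|S(q)|)$. The algorithm knows none of these.

\begin{lem}\label{probe}
Each probe satisfies $\ell(q,\conv S)\le t(q)\le\ell(q,\Delta(q))$.
\end{lem}
\begin{proof}
The first inequality holds because $W\subseteq S$. For the second, apply Carath\'eodory's theorem to the four corners of $\Delta(q)$. This gives $U\subseteq Y$ with $|U|\le16$ and $\Delta(q)\subseteq\conv U$.

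The value $t$ never increases. So, if its last value exceeds $\ell(q,\Delta(q))$, then $\sigma_{t-1}(q)\subseteq\conv U$ in all $17$ rounds. In each round some point of $U$ then lies strictly beyond the chosen plane, and is newly added to $W$. This cannot happen $17$ times.
\end{proof}

\begin{lem}\label{progress}
With probability at least $1/4$, a stage either stops the algorithm or deletes at least $m/3$ points.
\end{lem}
\begin{proof}
A vertex of $\mathcal A_j$ in $\conv S$ lies in the hull of four points of $Y$. As long as it is outside $\conv W$, each round of Step 3 adds a new one of these four. It therefore ends up in $\conv W$, and hence in $\conv V$. Consequently every $q\in Y$ with $\ell(q,\conv S)\le j$ lies in $\conv V$.

Fix the arrangements, and let $\mu$ be a median of $\ell(q,\conv S)$ over $Y$. With probability at least $1/4$, both probes have value at least $\mu$. Then $j\ge\mu$ by Lemma \ref{probe}. Unless the algorithm stops, it deletes at least $m/2-|V|\ge m/3$ points.
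\end{proof}

The next lemma is a form of the test-set argument used for simplicial partitions \cite{Mat}.

\begin{lem}\label{cells}
For any fixed tetrahedron $\Delta$ and $0\le i\le J$, a probe $q$ satisfies
\[ \Pr[q\in\Delta\text{ and }\sigma_i(q)\not\subseteq\Delta]=O(r_i^{-1/2}). \]
\end{lem}
\begin{proof}
It suffices to treat one half-space $\{\phi\ge0\}$ of $\Delta$. Put $r=r_i$ and $R=F\cup\{s_1,\dots,s_r\}$. Consider the affine functions $\psi$ such that, for each $s\in R$, $\psi(s)\ge0$ if $\phi(s)\ge0$ and $\psi(s)\le0$ otherwise. They form a polyhedral cone in $\mathbb R^4$ that contains $\phi$. The cone is pointed because $F$ is affinely independent. Hence $\phi$ is a sum of at most four functions $\psi_b$ on extreme rays. Each $\psi_b$ vanishes at three affinely independent points of $R$, so its zero set is a plane of $\mathcal A_i$.

If all $\psi_b(q)\ge0$, then the same holds throughout $\sigma_i(q)$, and so $\phi\ge0$ there. Every bad point $q$ therefore lies in one of the sets $\{\phi\ge0\}\cap\{\psi_b<0\}$, none of which meets $R$. Sets of this form have bounded VC-dimension. By the $\varepsilon$-net theorem \cite{HW}, with probability at least $1-1/r$, every such set that misses $r$ independent uniform draws holds an $O(\log r/r)$ fraction of $Y$. The probe is independent of the draws, and the lemma follows.
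\end{proof}

\noindent\textbf{Proof of Theorem \ref{adaptive}.} Fix $Y$. For a probe $q$, put
\[ e(q)=\max\{0,\ 2^{\ell(q,\Delta(q))}-8a(q)\}. \]
Suppose that $\ell(q,\Delta(q))=i+1$ and $e(q)>0$. Then $\sigma_i(q)\not\subseteq\Delta(q)$ and $|S(q)|>n/r_i^{1/4}$. At most $r_i^{1/4}$ parts are that large, so by Lemma \ref{cells} this event has probability $O(r_i^{-1/4})$. Hence
\[ \E\,e(q)\le1+\sum_iO(2^{i+1}r_i^{-1/4})=O(1). \]
By Lemma \ref{probe}, $2^j\le8\min\{a(q_1),a(q_2)\}+e(q_1)+e(q_2)$.

Let $a_1\ge\dots\ge a_n$ be the values of $a$ on $S$, so $\sum a_i=n\HH$. The $i$-th largest value on $Y$ is at most $a_i$. The larger of the two ranks of the probes equals $i$ with probability $(2i-1)/m^2$. Therefore
\begin{equation}\label{onestage}
m\,\E\,2^j=O\Bigl(m+\frac1m\sum_{i\le m}i\,a_i\Bigr).
\end{equation}

Group the stages by the range $(2x/3,x]$ containing $m$, where $x=n,\frac23n,\frac49n,\dots$. By Lemma \ref{progress}, each range receives at most four stages in expectation. Bound (\ref{onestage}) holds for every $Y$, so the expected sum of $m2^j$ over all stages is
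\[ O\Bigl(\sum_xx+\sum_ii\,a_i\sum_{x\ge i}\frac1x\Bigr)=O\Bigl(n+\sum_ia_i\Bigr)=O(n(1+\HH)). \]
The expected sum of $m$ is $O(n)$. Only $O(\log\log n)$ ranges reach above $n_0$, so the small computations contribute $O(n/p)$ time and $O(n/B)$ misses in total. Lemma \ref{stage} now gives both bounds.\hfill$\Box$

\section{A lower bound for every point set}

Fix a finite set of polynomials, each in the coordinates of at most $b$ points. Call an algorithm \emph{certifying} if it satisfies three conditions.
\begin{itemize}
\item It moves points as indivisible items. A block holds at most $B$ of them, and a cache with its registers holds at most $M$.
\item It learns about coordinates only by \emph{evaluations}. An evaluation returns the sign of one of the fixed polynomials on points held by the processor.
\item It outputs a correct certificate on every input in general position.
\end{itemize}
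The algorithm may be randomized, may know $M$ and $B$, and may be tailored to a particular set $S$.

Our algorithms are certifying for a suitable set of polynomials. Every geometric object they use is given by one of finitely many formulas in a constant number of input points, and can be stored as that tuple of points. The recursion passes on original objects only.

The idea of counting the input orders that share a certificate is due to van der Hoog, Rotenberg and Rutschmann \cite{HRR}, who used it to bound the time for planar hulls.

\begin{thm}\label{lower}
Let $S$ be any set of $n\ge\max\{5,Mp\}$ points in $\mathbb R^3$, no four coplanar. On a uniformly random ordering of $S$, every certifying algorithm takes $\Omega(\frac np(1+\HH))$ expected time and incurs $\Omega(\frac nB(1+\HH/\log M))$ expected misses. The constants depend only on the set of polynomials.
\end{thm}
\begin{proof}
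Fix the random choices of the algorithm. Let $T$ be its time and $Q$ its number of misses. Every point must take part in an evaluation, since otherwise we could move it and invalidate the output. So $pT\ge n/b$ and $Q\ge n/B$.

\emph{Orders per certificate.} Build a respectful partition greedily, always removing a largest set of remaining points that lies in a tetrahedron inside $\conv S$. In this proof $S(q)$ refers to that partition. Take any tetrahedron $\Delta\subseteq\conv S$ and list its points in reverse order of removal. When the $i$-th point $q$ was removed, the first $i$ were all available, so $|S(q)|\ge i$. With $w(q)=1/(2\sqrt{n|S(q)|})$ we get
\begin{equation}\label{kraft}
\sum_{q\in S\cap\Delta}w(q)\le\sum_{i=1}^n\frac1{2\sqrt{ni}}\le1 .
\end{equation}

Fix a certificate. An isomorphism from its facet list to the boundary of the hull is determined by the image of one ordered facet. So there are at most $12n$ ways to fill the positions of the hull vertices. Choose one uniformly. Fill the other positions in an order in which witnesses come first, choosing each point $q$ in the tetrahedron of the witnesses with probability $w(q)$. By (\ref{kraft}) these probabilities sum to at most one. Abort with the remaining probability, or if a point repeats.

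Every order for which the certificate is correct is produced with probability at least $\frac1{12n}\prod_{q\in S}w(q)$. The number of such orders is thus at most
\[ 12n\prod_{q\in S}2\sqrt{n|S(q)|}\ \le\ 12n\,(2n)^n\,2^{-n\HH/2}. \]
Since $n!\ge(n/e)^n$, the output has Shannon entropy at least $n\HH/2-O(n)$.

\emph{Time.} The outcomes of the evaluations determine the execution. They form a prefix code of length $O(pT)$ bits, so $p\,\E T=\Omega(n\HH)-O(n)$. Combine this with $pT\ge n/b$.

\emph{Misses.} Cut the evaluations of each processor greedily into maximal phases that involve at most $2M+b$ distinct points. Every phase but the last involves more than $2M$ points, and so causes at least $M/B$ misses. There are therefore at most $QB/M+p$ phases in all.

List the points of a phase in order of first use, padding the list to length $2M+b$. The possible evaluations on this list are $M^{O(1)}$ polynomials of bounded degree in $O(M)$ variables. By Warren's theorem, in the form that allows zero signs \cite{War,PR}, they have $M^{O(M)}$ sign patterns. So $O(M\log M)$ bits describe all the outcomes in a phase.

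A decoder can simulate the algorithm, reading the next description whenever a phase begins. This is a prefix code of length $O((QB+pM)\log M)$. As $pM\le n\le QB$, we obtain $n\HH=O(B\log M\cdot\E Q)$. Combine this with $Q\ge n/B$.
\end{proof}

For points in convex position, each part has at most four points, so $\HH\ge\log(n/4)$. Theorem \ref{hull} is therefore worst-case optimal among certifying algorithms for every $p\le n/M$.

\section{Future Work}

Theorem \ref{adaptive} has optimal misses for all $p\le n/M$, but we prove its time optimal only for $p\le n/\log^{c'}n$, and its bounds hold in expectation. The best entropy-sensitive time for larger $p$ remains open. Both algorithms also use the value of $p$, and it would be interesting to obtain the entropy bounds in a resource oblivious setting.

\end{document}
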